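\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\rb}{\bar\rho}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On semidefinite relaxations for mixed block models:\\ the limits of the matrix absolute value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard semidefinite relaxations for the block model reward edges inside communities, and so do not cover mixed networks, where assortative and dissortative communities coexist. Amini and Levina suggested treating such networks by running the relaxation on $|A|=\sqrt{A^2}$ in place of the adjacency matrix $A$. We determine how far this goes. For balanced models with comparable edge probabilities, we show that their relaxation SDP-1, applied to $|A|$, recovers the communities exactly without any assortativity, rank or eigengap assumption, down to logarithmic degree and for any number of blocks. For a fixed number of blocks of low contrast we find the sharp threshold, and show that no tighter relaxation improves it. This threshold can be polynomially worse than necessary. With one assortative and one dissortative community, relative contrast $\varepsilon$, and effective degree $s$, it is $s\varepsilon^4=8\log n$, whereas sorting the degrees succeeds once $s\varepsilon^2>8\log n$. When $s\varepsilon^4\le1$, the solution is asymptotically uncorrelated with the truth. The proofs rest on an entrywise linearization of $|A|$ that holds at logarithmic degree.
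\end{abstract}

\section{Introduction}
The stochastic block model \cite{HLL} describes a network by a partition of its nodes and a matrix $\Psi$ of edge probabilities between the parts. Part of its appeal is that $\Psi$ is arbitrary. A community may be assortative, linking mostly to itself, or dissortative, linking mostly to others, and one network may contain both kinds. The limits of exact recovery are known in this generality, and are reached by procedures that refine a preliminary estimate \cite{AS}.

Semidefinite programs (SDPs) need no preliminary estimate, and they are well understood for the planted partition model \cite{CX,ABH,HWX,ABKK,PW}. Amini and Levina \cite{AL} showed that one of them, SDP-1, works for the larger class of weakly assortative balanced models, in which each diagonal entry of $\Psi$ is the largest in its row. Dissortative models are handled by changing the sign of $A$. They left mixed networks as an open question, and proposed applying the SDP to $|A|=\sqrt{A^2}$ \cite[Section~9]{AL}. The proposal is attractive because it needs no tuning and no knowledge of which communities are of which kind. To our knowledge it has not been analyzed.

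We show that the proposal works, and that it can be very costly. On the positive side, assortativity can be removed altogether. The gaps between diagonal and off-diagonal entries of $\Psi$ are replaced by gaps of $|\Psi|$, and these are positive whenever $\Psi$ has distinct rows. On the negative side, we prove a matching lower bound, with the sharp constant, that applies to every relaxation with input $|A|$. Together the two results show that, for a fixed number of blocks and average degree $d$, the relative distance between rows of $\Psi$ needed in the worst case is of order $(\log n/d)^{1/4}$. Other methods need only $(\log n/d)^{1/2}$. The worst case is the simplest mixed model, with one community of each kind.

The technical difficulty is that exact recovery depends on individual row sums of $|A|$. The absolute value is not operator Lipschitz \cite{Kato}, and its singularity lies in the middle of the noise spectrum, so perturbation bounds based on an eigengap do not apply. We write $|A|$ as an integral of resolvents and show that each centered row sum is close to a linear form in the edges of one node, with coefficients independent of those edges.

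Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the consistency theorem, the sharp threshold, and a comparison with earlier work. Section~\ref{sec:fail} treats the two-block mixed model, and Section~\ref{sec:square} traces the loss to the square root. Section~\ref{sec:disc} lists what remains open. The probabilistic estimates are proved in the appendices.

\medskip
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\ip{A,X}=\tr(AX)$. The vector $\one_S$ is the indicator of $S$, and $E_n$ is the all-ones matrix. Functions of symmetric matrices, including $|\cdot|$, act on eigenvalues. All limits are as $n\to\infty$, and w.h.p.\ means with probability tending to one. The constants $C,c>0$ may change from line to line. They depend only on $\kappa$ in \eqref{eq:flat}, and on $K$ where $K$ is fixed.

\section{The block model and the relaxation}\label{sec:model}
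The $n=mK$ nodes are divided into blocks $S_1,\dots,S_K$ of size $m$, with $K\ge2$. Let $Z$ be the $n\times K$ membership matrix and $X_0=ZZ^T$ the cluster matrix. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables, with mean $\Psi_{k\ell}$ on $S_k\times S_\ell$. Both $K$ and $\Psi$ may depend on $n$. Put $\rho=\max_{k,\ell}\Psi_{k\ell}$ and $\rb=m\rho$. We assume throughout that, for a fixed $\kappa>0$,
\begin{equation}\label{eq:flat}
\kappa\rho\le\Psi_{k\ell}\le\rho\le1-\kappa\qquad\text{for all }k,\ell .
\end{equation}

For a symmetric input $B$, SDP-1 is the program
\begin{equation}\label{eq:sdp}
\max_X\ \ip{B,X}\quad\text{subject to}\quad X\one=m\one,\quad\diag(X)=\one,\quad X\succeq0,\quad X\ge0 .
\end{equation}
As in \cite{AL}, we call it \emph{strongly consistent} if w.h.p.\ $X_0$ is its only solution.

It is convenient to scale the noise to unit size. Let $d=n\rho(1-\rho)$, $U=Z/\sqrt m$, and
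\[
H=A/\sqrt d,\qquad \Theta=m\Psi/\sqrt d,\qquad M=U\Theta U^T,\qquad W=H-M .
\]
Let $P=UU^T$ be the projection onto block-constant vectors, and $Q=I-P$. We often use that $QM=0$ and $\|Pa\|_\infty\le\|a\|/\sqrt m$.

\section{Strong consistency results}\label{sec:main}
For $k\ne\ell$ let $v_{k\ell}=(e_k-e_\ell)/\sqrt2\in\mathbb R^K$. The separation seen by $|A|$ is
\begin{equation}
\Delta_{k\ell}=m\,v_{k\ell}^T|\Psi|v_{k\ell}
=\frac m2\big(|\Psi|_{kk}+|\Psi|_{\ell\ell}-2|\Psi|_{k\ell}\big).
\end{equation}
It is positive exactly when rows $k$ and $\ell$ of $\Psi$ differ.

\begin{thm}[Consistency without assortativity]\label{thm:cons}
There is $C_0=C_0(\kappa)$ such that SDP-1 with input $|A|$ is strongly consistent whenever $\rb\ge C_0\log n$ and
\[
\min_{k\ne\ell}\Delta_{k\ell}\ge C_0\big(\sqrt{\rb\log n}+\sqrt{\rb K}\big).
\]
\end{thm}

\begin{cor}\label{cor:rows}
Fix $K$, and suppose that any two rows of $\Psi$ are at Euclidean distance at least $\varepsilon\rho$. If $\rb\,\varepsilon^4\ge C\log n$, then SDP-1 with input $|A|$ is strongly consistent.
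\end{cor}

Indeed, $|\Psi|\succeq\Psi^2/\|\Psi\|$ and $\|\Psi\|\le K\rho$ give $\Delta_{k\ell}\ge\rb\,\varepsilon^2/(2K)$, and necessarily $\varepsilon\le\sqrt K$. In particular, if $\Psi$ is a multiple of a fixed positive matrix with distinct rows, a large constant times $\log n$ is a sufficient average degree.

We next identify the threshold exactly, in the following regime.

\begin{defn}
A sequence of models has \emph{low contrast} if $K$ is fixed, $\min_{k,\ell}\Psi_{k\ell}/\rho\to1$, and $\rb/\log n\to\infty$.
\end{defn}

No restriction is placed on the signs or relative sizes of the eigenvalues of $\Psi$. For $\theta\in\mathbb R$, let
\[
\mu_\theta(dx)=\frac{\sqrt{(4-x^2)_+}}{2\pi(1+\theta^2-\theta x)}\,dx+(1-\theta^{-2})_+\,\delta_{\theta+1/\theta}(dx).
\]
Thus $\mu_0$ is the semicircle law, and $\mu_\theta$ is the limiting spectral measure of a spiked Wigner matrix in the direction of its spike \cite{Noiry}. It has mean $\theta$ and variance $1$. Let $V(\theta)$ be the variance of $|x|$ under $\mu_\theta$, and put
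\begin{equation}
\sigma_{k\ell}^2=v_{k\ell}^TV(\Theta)v_{k\ell},\qquad
\mathrm{snr}=\min_{k\ne\ell}\frac{\Delta_{k\ell}^2}{4\sigma_{k\ell}^2\,\rb(1-\rho)\log n}.
\end{equation}
We have $V\le1$ and $V(0)=1-64/(9\pi^2)$. Appendix~\ref{app:sharp} shows that $V(\pm\infty)=1$ and $\inf V>0$.

\begin{thm}[Sharp threshold]\label{thm:sharp}
Consider a low-contrast sequence.
\begin{itemize}
\item[(a)] If $\liminf\mathrm{snr}>1$, then SDP-1 with input $|A|$ is strongly consistent.
\item[(b)] If $\limsup\mathrm{snr}<1$, then w.h.p.\ exchanging the labels of some two nodes gives a cluster matrix $X'$ with $\ip{|A|,X'}>\ip{|A|,X_0}$.
\end{itemize}
\end{thm}

\begin{rem}
Part (b) rules out every feasible set that contains the balanced cluster matrices. This includes SDP-2 and SDP-3 of \cite{AL}, stronger hierarchies, and exhaustive search over balanced partitions. Once the input is $|A|$, nothing is gained by tightening SDP-1.
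\end{rem}

\subsection{Comparison with earlier results}
Write $\bar p_k=m\Psi_{kk}$ and $\bar q_k^*=m\max_{\ell\ne k}\Psi_{k\ell}$. Under \eqref{eq:flat}, Theorem~4.2 of \cite{AL} requires $\min_k(\bar p_k-\bar q^*_k)\gtrsim\sqrt{\rb\log n}+\sqrt{\rb K}$. Since $|\Psi|\succeq\pm\Psi$, Theorem~\ref{thm:cons} covers this condition and its dissortative version, up to constants, with a single input matrix. Sharp results for SDPs with input $A$ are available for planted partitions \cite{HWX,ABKK,PW}, recently also with logarithmically many blocks \cite{GFL}. Unbalanced weakly assortative models are treated in \cite{YSC}. None of these results applies to mixed models.

The closest work is that of Giraud and Verzelen \cite{GV}. They apply the $K$-means SDP to the rows of $A$, which amounts to the input $A^2$, and prove misclassification bounds for general $\Psi$ with unspecified constants in the exponent. So it is known that some SDP can handle mixed models. Our contribution is the analysis of $|A|$, with the sharp constant and the lower bounds.

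Our leave-one-out argument is related to that of \cite{AFWZ}, which concerns eigenvectors separated from the bulk. The resolvent bound in Appendix~\ref{app:res} follows the scheme of the sparse local laws in \cite{EKYY,HKM}, with the vector equation of \cite{AEK}. We prove the version we need because our matrix has a variance profile and a mean of unbounded rank. The passage from that bound to the row sums of $|A|$, in Appendix~\ref{app:lin}, is the main new step.

\subsection{Deterministic conditions for success and failure}
Let $B\succeq0$. For $k\ne\ell$ define
\[
z^{k\ell}=\one_{S_k}-\one_{S_\ell},\qquad
D_{k\ell}=\frac{(z^{k\ell})^TBz^{k\ell}}{2m},\qquad
y^{k\ell}=QBz^{k\ell},\qquad \Lambda=\|QBQ\| .
\]

\begin{lem}\label{lem:det}
$X_0$ is the only solution of \eqref{eq:sdp} under either of the following conditions:
\begin{itemize}
\item[(a)] $D_{k\ell}>\Lambda+2\|y^{k\ell}\|_\infty$ for all $k\ne\ell$;
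\item[(b)] for some $\gamma\in(0,1)$, $\|y^{k\ell}\|_\infty\le(1-\gamma)D_{k\ell}$ and $D_{k\ell}>50K^2\Lambda/\gamma^3$ for all $k\ne\ell$.
\end{itemize}
Conversely, if $y^{k\ell}_j-y^{k\ell}_i>2D_{k\ell}$ for some $i\in S_k$ and $j\in S_\ell$, then exchanging $i$ and $j$ strictly increases the objective.
\end{lem}

Part (a) is a primal form of the certificate in \cite{AL}. Part (b) removes its factor of two, as the certificate of \cite{HWX} does for planted partitions.

\begin{proof}
For $i\in S_k$ put $\alpha_i=(B\one_{S_k})_i/m-\one_{S_k}^TB\one_{S_k}/(2m^2)$. The matrix $\alpha\one^T+\one\alpha^T-(B-QBQ)$ vanishes on the diagonal blocks. Its entry at $(i,j)\in S_k\times S_\ell$ is $(D_{k\ell}+y_i^{k\ell}-y_j^{k\ell})/m$. Let $X\ne X_0$ be feasible, and put
\[
t=\tr(QX)=\frac1m\sum_{k\ne\ell}\one_{S_k}^TX\one_{S_\ell}.
\]
Then $t>0$, since $0\le X\le1$ and the rows of $X$ sum to $m$. As $X_0-X$ has zero row sums and $\ip{QBQ,X}\le\Lambda t$,
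\begin{equation}\label{eq:gap}
\ip{B,X_0-X}\ge\frac1m\sum_{k\ne\ell}\ \sum_{i\in S_k,\,j\in S_\ell}X_{ij}\big(D_{k\ell}+y_i^{k\ell}-y_j^{k\ell}\big)-\Lambda t .
\end{equation}
This proves (a).

For (b), fix a pair and drop its indices. Call $i$ bad if $|y_i|>\gamma D/2$. Since $\|y\|^2\le\Lambda z^TBz=2m\Lambda D$, there are at most $\delta m$ bad nodes, where $\delta=8\Lambda/(\gamma^2D)$. Let $a$ and $a'$ be the indicators of the bad nodes in $S_k$ and $S_\ell$. Using $X\ge0$ and $\|QXQ\|\le t$,
\[
a^TXa'\le(Qa)^TX(Qa')+(Pa)^TXa'+a^TX(Pa')\le3\delta mt .
\]
The bracket in \eqref{eq:gap} is at least $\gamma D/2$ unless both nodes are bad, and it is always at least $\gamma D/2-D$. Summing over pairs gives
\[
\ip{B,X_0-X}\ge t\Big(\frac\gamma2\min_{k\ne\ell}D_{k\ell}-\Lambda-\frac{24K^2\Lambda}{\gamma^2}\Big)>0 .
\]
Finally, exchanging $i$ and $j$ changes the objective by $2(e_i-e_j)^TB(e_i-e_j)-2(2D+y_i-y_j)$, and the first term is nonnegative.
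\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cons} and~\ref{thm:sharp}}
Take $B=|H|$. The following two lemmas are proved in Appendices~\ref{app:lin} and~\ref{app:sharp}.

\begin{lem}\label{lem:bounds}
There is $C_1=C_1(\kappa)$ such that, if $\rb\ge C_1\log n$, then w.h.p., for all $k\ne\ell$,
\[
\Lambda\le C,\qquad\big|D_{k\ell}-\Delta_{k\ell}/\sqrt d\,\big|\le C,\qquad
\|y^{k\ell}\|_\infty\le C\big(1+\sqrt{(\log n)/K}\big).
\]
\end{lem}

\begin{lem}\label{lem:ext}
For a low-contrast sequence, each of $\|y^{k\ell}\|_\infty$, $\max_{i\in S_k}(-y^{k\ell}_i)$ and $\max_{j\in S_\ell}y^{k\ell}_j$ equals $(1+o_P(1))\,t_{k\ell}$, where $t_{k\ell}=2\sigma_{k\ell}\sqrt{(\log n)/K}$.
\end{lem}

Under the assumptions of Theorem~\ref{thm:cons}, $\Delta_{k\ell}/\sqrt d\ge C_0(1+\sqrt{(\log n)/K})$. For $C_0$ large, Lemma~\ref{lem:det}(a) applies.

For Theorem~\ref{thm:sharp}, note that $\mathrm{snr}=\min_{k\ne\ell}\Delta_{k\ell}^2/(d\,t_{k\ell}^2)$ and $t_{k\ell}\to\infty$. In case (a), $D_{k\ell}\ge(1+\gamma)t_{k\ell}$ w.h.p.\ for all pairs and some fixed $\gamma>0$, so Lemma~\ref{lem:det}(b) applies. In case (b), $D_{k\ell}\le(1-\gamma)t_{k\ell}$ w.h.p.\ for some pair, so the converse part of that lemma applies. \qed

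\section{Failure of $|A|$ in the simplest mixed model}\label{sec:fail}
Take one assortative and one dissortative community:
\begin{equation}\label{eq:two}
\Psi=q\begin{pmatrix}1+\varepsilon&1\\1&1-\varepsilon\end{pmatrix},\qquad s=\frac{nq}{1-q},\qquad z=\one_{S_1}-\one_{S_2}.
\end{equation}
Here $\ip{\ex A,X}$ is constant on the feasible set of SDP-1, so the mean of $\pm A$ carries no signal for any $\varepsilon$. The input $|A|$ does carry signal, but only at second order in $\varepsilon$.

\begin{thm}\label{thm:two}
In \eqref{eq:two}, let $q\le1/2$, $\varepsilon\to0$ and $s/\log n\to\infty$.
\begin{itemize}
\item[(a)] If $\liminf s\varepsilon^4/\log n>8$, then SDP-1 with input $|A|$ is strongly consistent. If $\limsup s\varepsilon^4/\log n<8$, then w.h.p.\ $X_0$ does not maximize $\ip{|A|,X}$ even among balanced cluster matrices.
\item[(b)] If $s\varepsilon^4\le1$, then $z^T\widehat Xz=o_P(n^2)$, uniformly over all solutions $\widehat X$ of SDP-1 with input $|A|$. That is, the average entries of $\widehat X$ within blocks and between blocks both tend to $1/2$.
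\item[(c)] If $\liminf s\varepsilon^2/\log n>8$, then w.h.p.\ $S_1$ consists of the $n/2$ nodes of largest degree.
\end{itemize}
\end{thm}

For example, if $q=1/2$ and $\varepsilon=n^{-1/3}$, the degrees reveal every label while the SDP solution is asymptotically uncorrelated with the truth. Part (a) also shows that the fourth power in Corollary~\ref{cor:rows} cannot be improved.

\begin{proof}
For a symmetric $2\times2$ matrix,
\[
|\Psi|=\frac{\Psi^2+|\det\Psi|\,I}{\sqrt{\tr\Psi^2+2|\det\Psi|}} ,
\]
which gives $\Delta_{12}=mq\varepsilon^2/\sqrt{1+\varepsilon^2}$. Hence $\mathrm{snr}\sim s\varepsilon^4/(8\sigma_{12}^2\log n)$. The eigenvalues of $\Theta$ are asymptotic to $\sqrt s$ and $-\sqrt s\,\varepsilon^2/4$. Along subsequences where $s\varepsilon^4\to\infty$ we therefore have $\sigma_{12}\to1$. Along those where $s\varepsilon^4$ is bounded we have $\mathrm{snr}\to0$. So (a) follows from Theorem~\ref{thm:sharp}.

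For (c), the two mean degrees differ by $(1+o(1))nq\varepsilon$. By Bernstein's inequality, w.h.p.\ every degree is within $(1+o(1))\sqrt{2nq(1-q)\log n}$ of its mean. Part (b) is proved in Appendix~\ref{app:two}.
\end{proof}

\begin{rem}
Not every mixed model suffers a polynomial loss. Let $K\ge4$ be fixed and even, and $\Psi=q(E_K+\varepsilon\diag(\pm1))$ with equally many signs of each kind. Each $v_{k\ell}$ has squared projection at least $1-2/K$ on the eigenspaces of $\pm q\varepsilon$. Thus $\Delta_{k\ell}\ge(1-2/K)mq\varepsilon$, which is linear in $\varepsilon$. The loss occurs when $v_{k\ell}$ is close to an eigenvector with a small eigenvalue, and rows $k$ and $\ell$ are told apart by a small component of $v_{k\ell}$ along a large one.
\end{rem}

\section{Omitting the square root}\label{sec:square}
The same program does better on a different input. The next result is a sharp-constant counterpart, for low contrast, of the bounds in \cite{GV}. In model \eqref{eq:two} its condition is that of Theorem~\ref{thm:two}(c).

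\begin{prop}
For a low-contrast sequence, SDP-1 with input $A^2$ is strongly consistent if
\[
\liminf\ \min_{k\ne\ell}\frac{m^2\|\Psi v_{k\ell}\|^2}{4\rb(1-\rho)\log n}>1 .
\]
\end{prop}

\begin{proof}
Take $B=H^2$, fix a pair, and let $t=\|\Theta v\|$. The assumption says that $t\ge2(1+\gamma)\sqrt{(\log n)/K}$ for a fixed $\gamma>0$. W.h.p.\ $\|W\|\le C$ (Appendix~\ref{app:tools}). Then $\Lambda\le C$, $D=\|Hz\|^2/(2m)=(t+O(1))^2$, and
\[
\|y\|_\infty=\|QWHz\|_\infty\le\|WMz\|_\infty+\|W^2z\|_\infty+Ct .
\]
The vector $Mz$ is deterministic and block constant, with norm $t\sqrt{2m}$. Bernstein's inequality gives $\|WMz\|_\infty\le(2+o(1))\,t\sqrt{(\log n)/K}$ and $\|Wz\|_\infty\le C\sqrt{\log n}$ w.h.p.

Let $W^{(i)}$ be $W$ with row and column $i$ set to zero. Then $(W^2z)_i=\sum_jW_{ij}(W^{(i)}z)_j+O(1)$. Bernstein's inequality, conditional on $W^{(i)}$, bounds this for all $i$ by $C\sqrt{\log n}+C(\log n)^{3/2}/\sqrt d=o(t^2)$. Lemma~\ref{lem:det}(b) now applies.
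\end{proof}

\section{Discussion}\label{sec:disc}
Taking the absolute value removes the distinction between assortative, dissortative and mixed models for SDP-1. The price is that communities are separated by $v^T|\Psi|v$ rather than by $\|\Psi v\|$, and the first can be quadratically smaller. Tightening the relaxation does not repair this.

Some questions remain. We use the lower bound in \eqref{eq:flat} to control the resolvent near zero, and we have not treated matrices $\Psi$ with zero entries. At degree of order $\log n$ our sufficient condition has an unspecified constant. The constant $1$ in Theorem~\ref{thm:two}(b) has not been optimized. Finally, all our results concern blocks of equal size.

\appendix
\section{Concentration bounds}\label{app:tools}
We assume $\rb\ge C_1\log n$ with $C_1\ge1/\kappa$, so that $d\ge K\log n$ and $m\ge\log n$. Write column $i$ of $H$ as $h_i=\bar h_i+w_i$, where $\bar h_i=\ex h_i$. The coordinates $w_{ij}$ are independent, centered and bounded by $d^{-1/2}$, and $w_{ii}=0$. For $(i,j)\in S_k\times S_\ell$ put $s_{ij}=\Psi_{k\ell}(1-\Psi_{k\ell})/d$. This is the variance of $w_{ij}$ when $i\ne j$, and $\kappa\le ns_{ij}\le1/\kappa$. For low contrast, $ns_{ij}\to1$ uniformly.

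Besides the inequalities of Hoeffding and Bernstein, we use four published results.
\begin{itemize}
\item[(F1)] \cite[Section~4]{LvHY} Let a symmetric $n\times n$ matrix have independent centered entries bounded by $a$, with variances summing to at most $\sigma^2$ in each row. For $\gamma\in(0,1]$, its norm exceeds $2(1+\gamma)\sigma+t$ with probability at most $n\exp(-c\gamma t^2/a^2)$.
\item[(F2)] \cite{PS} For independent, bounded, centered $Y_j$ in a separable Hilbert space,
$\ex\cosh\|\sum_jY_j\|\le\prod_j\ex(e^{\|Y_j\|}-\|Y_j\|)$.
\item[(F3)] \cite{dlPM} If $w$ has independent coordinates and $w'$ is an independent copy, then
$\Pr(|\sum_{j\ne l}a_{jl}w_jw_l|>t)\le C\Pr(|\sum_{j\ne l}a_{jl}w_jw'_l|>t/C)$.
\item[(F4)] \cite[Lemma~8.1]{LT} A sum of independent centered variables bounded by $a$, with variance $\tau^2$, exceeds $t$ with probability at least $\exp(-(1+o(1))t^2/(2\tau^2))$ as $t/\tau\to\infty$ and $ta/\tau^2\to0$.
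\end{itemize}
The matrix $\ex W$ is diagonal with entries at most $\rho/\sqrt d$ in absolute value. So by (F1), with probability $1-O(n^{-10})$,
\begin{equation}\label{eq:norm}
\|W\|\le C,\qquad\text{and hence}\qquad\max_i(\|w_i\|+\|h_i\|)\le C .
\end{equation}
For low contrast, (F1) gives $\|W\|\le2+o_P(1)$. Pathwise estimates below are made on the event \eqref{eq:norm}.

Let $\psi(x)=\cosh x-1$. For a vector $a=(a_j)_{j\le n}$ with coordinates in a Hilbert space, define the norms
\[
|a|_2^2=\frac1m\sum_j\|a_j\|^2,\qquad
N(a)=\inf\Big\{t>0:\ \frac1m\sum_j\psi(\|a_j\|/t)\le1\Big\}.
\]
Since $x^2/2\le\psi(x)\le x^2e^x$ for $x\geq 0$, and $\psi(x)\le x^2$ on $[0,1]$, we have:
\begin{itemize}
\item[(N1)] $|a|_2\le\sqrt2N(a)$, \ $\|a\|_\infty\le2N(a)\log m$, \ and $N(a)\le\max(\|a\|_\infty,|a|_2)$.
\item[(N2)] If $\|a\|_\infty\le t\log m$ and $\sum_j\|a_j\|^2\le t^2m^{2/3}\log^2m$, then $N(a)\le Ct$.
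\item[(N3)] If $|a|_2\le C$ and $\|a_j\|\le C(1+\|a'_j\|)$ for all $j$, then $N(a)\le C(1+N(a'))$.
\end{itemize}
For (N3), split the coordinates according to whether $\|a'_j\|\le1$ and use (N1).

For $x\ge0$ and $t\in[0,1]$ we have $e^x-1-x\le2\psi(x)$, $\psi(tx)\le t^2\psi(x)$, and $\psi(tx)\le t^2x^2/2+t^4\psi(x)$. Thus for deterministic $a$, (F2) gives
\begin{align}
\log\ex\cosh\big(\lambda\|w_i^Ta\|\big)
&\le\frac{Cd}n\sum_j\psi\big(\lambda\|a_j\|/\sqrt d\big)\label{eq:mgf1}\\
&\le\frac CK\Big(\lambda^2|a|_2^2+\frac{\lambda^4N(a)^4}d\Big)\qquad\text{if }\lambda N(a)\le\sqrt d.\label{eq:mgf2}
\end{align}
We record two consequences of Markov's inequality, each valid with probability $1-O(n^{-10})$. Taking $\lambda=\sqrt{K\log n}/N(a)$ in \eqref{eq:mgf2},
\begin{equation}\label{eq:tail}
\|w_i^Ta\|\le CN(a)\sqrt{(\log n)/K}.
\end{equation}
If $\|a\|_\infty\le C$ and $\sum_j\|a_j\|^2\le Cn^{2/3}$, then \eqref{eq:mgf1} is at most $n^{-1/3+o(1)}$ at $\lambda=(\log n)^{5/4}$, so
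\begin{equation}\label{eq:thin}
\|w_i^Ta\|\le(\log n)^{-1/8}.
\end{equation}

\section{The resolvent on the imaginary axis}\label{app:res}
Let $\zeta=\ii\eta$ with $\eta>0$. For $z=z^{k\ell}$ put $G=(H-\zeta)^{-1}$ and $x=Gz$. For a set $J$ of nodes, a superscript $(J)$ on $H$, $M$, $W$, $z$ or $\bar h_i$ means that the rows, columns or coordinates in $J$ are set to zero. Put
\[
G^{(J)}=(H^{(J)}-\zeta)^{-1},\qquad x^{(J)}=G^{(J)}z^{(J)},\qquad\beta_i=G^{(i)}h_i .
\]
The vector $x^{(J)}$ vanishes on $J$, and $H^{(i)}$ is independent of $w_i$. Schur's formula gives, for $j,l\ne i$,
\begin{gather}
-1/G_{ii}=\zeta+h_i^T\beta_i,\qquad G_{ij}=-G_{ii}\beta_{ij},\qquad G_{jl}=G^{(i)}_{jl}+G_{ii}\beta_{ij}\beta_{il},\label{eq:schur1}\\
x_i=G_{ii}\big(z_i-h_i^Tx^{(i)}\big),\qquad x=x^{(i)}+x_i(e_i-\beta_i).\label{eq:schur2}
\end{gather}
Suppose that $i\in S_k\cap J$ and $|J|\le m/2$, and let $a=\one_{S_k\setminus J}/|S_k\setminus J|$. Then $\bar h_i^{(J)}=M^{(J)}a=(H^{(J)}-W^{(J)})a$. Since $\|G^{(J)}H^{(J)}\|\le1$,
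\begin{equation}\label{eq:mean}
\|G^{(J)}\bar h_i^{(J)}\|\le C(1+1/\eta)/\sqrt m .
\end{equation}

Let $\eta_0=m^{-1/3}$, and let $u=u(\eta)$ be the positive root of $u(\eta+u)=1$. Note that $u\le\min(1,1/\eta)$.

\begin{lem}\label{lem:local}
If $C_1$ is large enough, then w.h.p., for all $i,j$ and all $\eta\ge\eta_0$,
\[
|G_{ii}|+|\beta_{ij}|\le\frac C{1+\eta},\qquad
\delta_*:=\max_i\sup_{\eta\ge\eta_0}(1+\eta^2)|G_{ii}-\ii u|\le C .
\]
For low contrast, $\delta_*=o_P(1)$.
\end{lem}

\begin{proof}
\emph{The limiting equation.} The function $\sum_i(\eta u_i-\log u_i)+\frac12\sum_{i,j}s_{ij}u_iu_j$ is strictly convex and coercive in the variables $\log u_i$. Its minimizer $u^*$ is continuous in $\eta$ and solves $1/u_i^*=\eta+\sum_js_{ij}u_j^*$. If $\bar u$ is the average of $u^*$, then $\eta+\kappa\bar u\le1/u^*_i\le\eta+\bar u/\kappa$. It follows that $u_i^*\asymp1/(1+\eta)$. For low contrast the same inequalities hold with $1-o(1)$ in place of $\kappa$, and give $u_i^*/u\to1$ uniformly.

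The symmetric matrix $\Gamma_{ij}=u_i^*s_{ij}u_j^*$ has entries in $[0,C/n]$ and row sums $1-\eta u_i^*$. For $\eta\ge1$ this gives $\|\Gamma\|\le1-c$. For $\eta\le1$, the matrix $\Gamma-cE_n/n$ has nonnegative entries and row sums at most $1-c$. In both cases $I+\Gamma\succeq cI$. From $(I+\Gamma)^{-1}=I-\Gamma(I+\Gamma)^{-1}$ we conclude that
\begin{equation}\label{eq:stab}
\|(I+\Gamma)^{-1}\|_{\infty\to\infty}\le C .
\end{equation}

\emph{The error terms.} Define $\gamma_i$ and $R_i$ by $G_{ii}=\ii u_i^*(1+\gamma_i)$ and $R_i=h_i^T\beta_i-\sum_js_{ij}G_{jj}$. Put
\[
\Phi(\eta)=\max_{i,j}\max(|\gamma_i|,|\beta_{ij}|),\qquad\delta=\sqrt{(\log n)/d}+(\log n)^{-1/8}.
\]
We claim that w.h.p., for every $\eta\ge\eta_0$ with $\Phi(\eta)\le1/2$, all $|R_i|$ and $|\beta_{ij}|$ are at most $C\delta$.

If $\Phi\le1/2$, then by \eqref{eq:schur1} the entries $G^{(i)}_{jl}$ with $j,l\ne i$ are bounded by $C$. Fix $\eta$ and $i$, and condition on any $H^{(i)}$ with this property. Recall that $\|G^{(i)}\|\le n^{1/3}$. Each of the following holds with probability $1-O(n^{-9})$.
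\begin{itemize}
\item $\|G^{(i)}w_i\|_\infty\le\delta$, by \eqref{eq:thin} applied to each row.
\item $|\sum_{j\ne i}(w_{ij}^2-s_{ij})G^{(i)}_{jj}|\le C\delta$, by Bernstein's inequality. The terms are bounded by $C/d$ and the total variance is at most $C/d$.
\item $|\sum_{j\ne l}G^{(i)}_{jl}w_{ij}w_{il}|\le C\delta$. By (F3) it suffices to bound $w_i^Ta$, where $a$ is the off-diagonal part of $G^{(i)}$ applied to an independent copy of $w_i$. By \eqref{eq:thin} and \eqref{eq:norm}, $\|a\|_\infty\le1$ and $\|a\|\le Cn^{1/3}$, so \eqref{eq:thin} applies once more.
\end{itemize}
By \eqref{eq:mean}, replacing $w_i$ by $h_i$ in $G^{(i)}w_i$ and $w_i^TG^{(i)}w_i$ costs $O(m^{-1/6})$. By \eqref{eq:schur1}, replacing $\sum_{j\ne i}s_{ij}G^{(i)}_{jj}$ by $\sum_js_{ij}G_{jj}$ costs $C(1+\|\beta_i\|^2)/n=O(n^{-1/3})$. Both are $O(\delta)$. Take a union bound over $i$ and a grid of mesh $n^{-3}$ in $[\eta_0,n]$. Since the resolvents are $n$-Lipschitz in $\eta$, the claim follows on this interval. For $\eta\ge n$ it follows from $\|G\|,\|G^{(i)}\|\le1/\eta$.

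\emph{Conclusion.} The first identity in \eqref{eq:schur1} can be written as
\[
((I+\Gamma)\gamma)_i=\frac{\gamma_i^2}{1+\gamma_i}+\ii u_i^*R_i .
\]
So by \eqref{eq:stab} and the claim, $\Phi\le1/2$ implies $\Phi\le C(\Phi^2+\delta)$. If $C_1$ is large then $\delta$ is small, and $\Phi$ cannot take the value $2C\delta$. As $\Phi$ is continuous and tends to $0$ at infinity, $\Phi\le2C\delta$ on $[\eta_0,\infty)$.

This proves the lemma for $\eta$ in bounded sets. For large $\eta$, use $|G_{ii}|+\|\beta_i\|\le C/\eta$ and $|G_{ii}-\ii/\eta|+|u-1/\eta|\le C\eta^{-3}$, which follow from \eqref{eq:norm} and \eqref{eq:schur1}.
\end{proof}

\section{Proof of Lemma~\ref{lem:bounds}}\label{app:lin}
The bound on $\Lambda$ is immediate: $\|Q|H|Q\|\le\|HQ\|=\|WQ\|\le C$. For the other two bounds we use
\begin{equation}\label{eq:abs}
|H|=\frac2\pi\int_0^\infty(I-\eta\im G)\,d\eta .
\end{equation}

\subsection{The block averages}
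Let $a=Uv_{k\ell}$, so that $D_{k\ell}-\Delta_{k\ell}/\sqrt d=a^T(|H|-|M|)a$. Apply \eqref{eq:abs} to $H$ and $M$. The range $\eta\le1$ contributes at most $1$. For $\eta\ge1$, write
\[
G-G_M=-G_MWG_M+G_MWGWG_M,\qquad G_M=(M-\zeta)^{-1}.
\]
The last term has norm at most $C\eta^{-3}$ and contributes $O(1)$. The first contributes $\ip{W,T}$, where $T$ is deterministic. In an eigenbasis of $M$, with eigenvalues $\theta_j$,
\[
T_{jl}=a_ja_l\,\frac2\pi\int_1^\infty\frac{\eta^2(\theta_j+\theta_l)\,d\eta}{(\theta_j^2+\eta^2)(\theta_l^2+\eta^2)} .
\]
Extending the integral to $(0,\infty)$ shows that $|T_{jl}|\le|a_ja_l|$, so $\|T\|_F\le1$. Now $\|\ex W\|_F\le C$, and Hoeffding's inequality gives $\Pr(|\ip{W-\ex W,T}|>t)\le2e^{-cdt^2}$. A union bound over pairs proves the second assertion.

\subsection{The leave-one-out sums}
Fix $z=z^{k\ell}$, and let $r=\eta x$ and $r^{(J)}=\eta x^{(J)}$. We regard each coordinate of these vectors as an element of the Hilbert space $L^2([\eta_0,\infty),d\eta/(1+\eta^2))$. Since $\|\eta G^{(J)}\|\le1$, we have $|r|_2^2\le\pi$ and $|r^{(J)}|_2^2\le\pi$. Put
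\[
\xi_i=w_i^Tr^{(i)} .
\]
By \eqref{eq:schur2}, \eqref{eq:mean} and Lemma~\ref{lem:local},
\begin{equation}\label{eq:cav}
r_i(\eta)=-G_{ii}\,\xi_i(\eta)+O(1)\qquad\text{uniformly in }\eta\ge\eta_0 .
\end{equation}

\begin{lem}\label{lem:orlicz}
W.h.p., for all pairs $k\ne\ell$, $N(r)+N(\xi)\le C$ and $\max_i\|\xi_i\|\le C\sqrt{(\log n)/K}$, except that for $K\ge\log^2n$ no bound on $N(\xi)$ is asserted.
\end{lem}

\begin{proof}
Let $N_*=\max_iN(r^{(i)})$. We have $r-r^{(i)}=r_i(e_i-\beta_i)$, where $\|r_i\|\le2N(r)\log m$, $|\beta_{ij}|\le C$ and $\|\beta_i\|\le Cm^{1/3}$. By (N2), and by \eqref{eq:tail} conditionally on $H^{(i)}$,
\begin{equation}\label{eq:loop}
N_*\le CN(r),\qquad\max_i\|\xi_i\|\le CN_*\sqrt{(\log n)/K}.
\end{equation}
If $K\ge\log^2n$, then (N1) and \eqref{eq:cav} give $N(r)\le C+CN_*/\sqrt{\log n}$, and we are done.

Let $K<\log^2n$. Write $\ex_i$ for expectation over row $i$. For a fixed $\lambda\in(0,1]$ put
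\[
\phi_\lambda(\cdot)=\min\{\psi(\lambda\|\cdot\|),n^{1/20}\},\qquad Y_i=\phi_\lambda(\xi_i)-\ex_i\phi_\lambda(\xi_i).
\]
The function $\phi_\lambda$ is $2n^{1/20}$-Lipschitz. We bound the average of the $Y_i$ by a second-moment form of fluctuation averaging (cf.\ \cite{EKYY}). For $j\ne i$, let $\xi_i^{(j)}=w_i^Tr^{(\{i,j\})}$, and define $Y_i^{(j)}$ from it in the same way. Then $Y_i^{(j)}$ does not depend on row $j$, and $\ex_jY_j=0$. Hence
\[
|\ex Y_iY_j|=|\ex(Y_i-Y_i^{(j)})Y_j|\le4n^{1/10}\,\ex\|\xi_i-\xi_i^{(j)}\| .
\]
Applying \eqref{eq:schur2} to $H^{(i)}$ gives
\[
\sum_{j\ne i}\ex\|\xi_i-\xi_i^{(j)}\|^2\le\frac Cn\,\ex\sum_{j\ne i}\|r_j^{(i)}\|^2\big(1+m^{2/3}\|h_j\|^2\big)\le Cn^{2/3},
\]
because $\ex\max_j\|h_j\|^2\le C$. Therefore $\ex(n^{-1}\sum_iY_i)^2\le Cn^{1/10-1/6}=Cn^{-1/15}$. By Chebyshev's inequality, w.h.p.
\begin{equation}\label{eq:lln}
\frac1m\sum_iY_i\le\frac12\qquad\text{for all pairs $k\ne\ell$ and all dyadic }\lambda\in[1/n,1].
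\end{equation}

Now let $\lambda_i=\min\{1,d^{1/4}/N(r^{(i)})\}$. It is a function of $H^{(i)}$, and $\lambda_i\ge c/\sqrt n$ by (N1). By \eqref{eq:mgf2}, $\ex_i\psi(\lambda_i\|\xi_i\|)\le C_2/K$ for a constant $C_2$. In particular, w.h.p.\ $\lambda_i\|\xi_i\|\le10\log n$ for all $i$ and all pairs. Fix $c_0\le1/200$ with $c_0^2C_2\le1/2$, and take the largest dyadic $\lambda\le c_0\min_i\lambda_i$. At this value of $\lambda$ the truncation in $\phi_\lambda(\xi_i)$ is inactive, and $\ex_i\phi_\lambda(\xi_i)\le1/(2K)$. So \eqref{eq:lln} gives $m^{-1}\sum_i\psi(\lambda\|\xi_i\|)\le1$, that is,
\[
N(\xi)\le1/\lambda\le C(1+N_*d^{-1/4}).
\]
On the other hand, $N_*\le CN(r)\le C(1+N(\xi))$ by \eqref{eq:loop}, \eqref{eq:cav} and (N3). Since $d\to\infty$, all three norms are bounded.
\end{proof}

\subsection{Linearization}
Define
\[
g_n(t)=\frac2\pi\int_{\eta_0}^\infty\frac{\eta\,u(\eta)\,t}{t^2+\eta^2}\,d\eta,\qquad
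b=g_n(H)z=\frac2\pi\int_{\eta_0}^\infty u\re r\,d\eta,
\]
and $b^{(J)}=g_n(H^{(J)})z^{(J)}$. Since $\eta u\le1$, we have $|g_n|\le1$.

\begin{lem}\label{lem:lin}
W.h.p., for all pairs $k\ne\ell$ and all $i$,
\[
y_i=w_i^Tb^{(i)}+O\big(1+(\delta_*+m^{-1/2})\|\xi_i\|\big).
\]
Moreover, $N(b)+N(b^{(i)})\le C$ and $\|b-b^{(i)}\|\le Cm^{1/3}\log m$.
\end{lem}

\begin{proof}
By \eqref{eq:abs} and $Qz=0$, we have $y_i=-\frac2\pi\int_0^\infty\im(Qr)_i\,d\eta$. Note that $\|Pr(\eta)\|_\infty\le\sqrt2$ for all $\eta$. We split the integral into three ranges.

For $\eta\le\eta_0$, the matrix $\eta\im G=\eta^2(H^2+\eta^2)^{-1}$ lies between $0$ and $I$ and increases with $\eta$. So $|\im r_i|\le(\eta_0\im G_{ii}(\ii\eta_0))^{1/2}\|z\|\le C\sqrt{\eta_0m}$. This range contributes $O(1)$, because $\eta_0^{3/2}\sqrt m=1$.

For $\eta_0\le\eta\le1$, \eqref{eq:cav} gives $-\im(Qr)_i=\im(G_{ii}\xi_i)+O(1)$.

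For $\eta\ge1$, applying $Q$ to $(H-\zeta)x=z$ gives $Qr=-\ii QWx$. Thus
\begin{equation}\label{eq:large}
\ii(Qr)_i=w_i^Tx+\big[W_{ii}x_i-(PWx)_i\big].
\end{equation}
The bracket is a real linear functional of $x$ with norm at most $C/\sqrt m$. It is therefore $O(1/\eta)$. The integral of its real part is $O(1)$, since $\int_1^\infty\re x\,d\eta=\arctan(H)z$. By \eqref{eq:schur2}, \eqref{eq:cav} and $\|\beta_i\|\le C/\eta$,
\begin{align*}
w_i^Tx=\frac{\xi_i}\eta-x_i\,w_i^T\beta_i
&=\frac{\xi_i}\eta\big(1+G_{ii}w_i^T\beta_i\big)+O(\eta^{-2})\\
&=-\ii G_{ii}\xi_i+O\big((1+m^{-1/2}|\xi_i|)\eta^{-2}\big).
\end{align*}
The last step uses $1+G_{ii}h_i^T\beta_i=-\zeta G_{ii}$, and $|\bar h_i^T\beta_i|\le C/\sqrt m$ from \eqref{eq:mean}.

Adding the three ranges,
\[
y_i=\frac2\pi\int_{\eta_0}^\infty\im(G_{ii}\xi_i)\,d\eta+O\big(1+m^{-1/2}\|\xi_i\|\big).
\]
Replacing $G_{ii}$ by $\ii u$ costs $C\delta_*\|\xi_i\|$ and turns the main term into $w_i^Tb^{(i)}$.

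The same estimates show that $|(Qr)_j|\le C(1+|\xi_j|)/(1+\eta)$ for all $\eta\ge\eta_0$. Together with $\|Pb\|_\infty\le\sqrt2$, this gives $|b_j|\le C(1+\|\xi_j\|)$. Hence $N(b)\le C$ by Lemma~\ref{lem:orlicz}, using (N3) if $K<\log^2n$ and (N1) otherwise.

Finally, $b_j-b_j^{(i)}=-\frac2\pi\int_{\eta_0}^\infty u\re(r_i\beta_{ij})\,d\eta$ for $j\ne i$, and $b_i^{(i)}=0$. We have $|b_i|+\|r_i\|\le C\log m$, $|\beta_{ij}|\le C/(1+\eta)$ and $\|\beta_i\|\le Cm^{1/3}/(1+\eta)$. So $\|b-b^{(i)}\|_\infty\le C\log m$ and $\|b-b^{(i)}\|\le Cm^{1/3}\log m$. By (N2), $N(b^{(i)})\le C$.
\end{proof}

Since $b^{(i)}$ is independent of $w_i$, \eqref{eq:tail} and Lemmas~\ref{lem:orlicz} and~\ref{lem:lin} give the bound on $\|y^{k\ell}\|_\infty$. This completes the proof of Lemma~\ref{lem:bounds}. \qed

\section{Proof of Lemma~\ref{lem:ext}}\label{app:sharp}
The sequence has low contrast throughout this section.

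\subsection{The variance}
For unit block-constant vectors $a,a'$, and $f$ continuous on a neighborhood of $[-2,2]$,
\begin{equation}\label{eq:iso}
a^Tf(W)a'=a^Ta'\int f\,d\mu_0+o_P(1).
\end{equation}
To see this, note that $\|W\|\le2+o_P(1)$ and $\|\ex W\|\to0$, so it suffices to treat $a^T(W-\ex W)^pa'$. Expand it over walks of length $p$. Only walks that use each of their edges at least twice contribute to the mean. Those with $e$ edges and $h\le e+1$ vertices contribute $O(n^{h-e-1}d^{e-p/2})$. The surviving walks traverse each edge of a tree exactly twice. They are closed, and give $a^Ta'$ times the $p$th semicircle moment. In the variance the two walks must share an edge, and the same count gives $O(1/n)$.

Let $S(\zeta)=\int(t-\zeta)^{-1}\mu_0(dt)$. Then $S+1/S=-\zeta$ and $S(\ii\eta)=\ii u$, and the transform of $\mu_\theta$ is $S_\theta=(\theta+1/S)^{-1}$. By the resolvent identity and \eqref{eq:iso}, for each fixed $\eta>0$,
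\[
U^TGU=\big([U^T(W-\zeta)^{-1}U]^{-1}+\Theta\big)^{-1}=(\Theta+1/S)^{-1}+o_P(1).
\]
This holds however large $\Theta$ is, because $\|(\Theta+1/S)^{-1}\|\le1$. A finite measure is determined by its transform on the imaginary axis, so the functions $(t\pm\ii\eta)^{-1}$ span a dense subspace of $C_0(\mathbb R)$. Hence, for $f$ equal to a constant plus a function in $C_0(\mathbb R)$,
\begin{equation}\label{eq:spec}
U^Tf(H)U=\hat f(\Theta)+o_P(1),\qquad\hat f(\theta)=\int f\,d\mu_\theta .
\end{equation}

Let $g$ be defined as $g_n$, with $\eta_0$ replaced by $0$. It is continuous, $g(\pm\infty)=\pm1$, and $|g-g_n|\le\eta_0$. We claim that $V(\theta)=\int g^2\,d\mu_\theta$. For nonreal $\zeta,\zeta'$, with primes denoting evaluation at $\zeta'$,
\[
\int\frac{\mu_\theta(dt)}{(t-\zeta)(t-\zeta')}=\frac{S_\theta-S'_\theta}{\zeta-\zeta'}=\frac{S_\theta S'_\theta}{1-SS'} .
\]
So the bilinear covariance of $(t-\zeta)^{-1}$ and $(t-\zeta')^{-1}$ under $\mu_\theta$ equals the integral of the product of $-S/(t-\zeta)$ and $-S'/(t-\zeta')$. In the scalar form of \eqref{eq:abs}, dropping the constant and replacing $(t-\zeta)^{-1}$ by $-S/(t-\zeta)$ turns $|t|$ into $g(t)$. The claim follows by Fubini's theorem. It shows that the positive function $V$ is continuous with $V(\pm\infty)=1$, so $\inf V>0$.

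Applying \eqref{eq:spec} to $g^2$, and recalling that $z=\sqrt{2m}\,Uv_{k\ell}$, we obtain
\begin{equation}\label{eq:var}
|b|_2^2=2\sigma_{k\ell}^2+o_P(1).
\end{equation}

\subsection{The extremes}
Passing to subsequences, assume that $2\sigma_{k\ell}^2/K\to\tau^2>0$. Then $t_{k\ell}\sim\tau\sqrt{2\log n}$. By Lemmas~\ref{lem:local}, \ref{lem:orlicz} and~\ref{lem:lin},
\[
\max_i|y_i-w_i^Tb^{(i)}|=o_P(\sqrt{\log n}).
\]

Let $L=(d/\log n)^{1/8}\to\infty$. Suppose that each real vector $a^{(i)}$ is a function of $H^{(i)}$, that $\max_i|a^{(i)}|_2=o_P(1)$, and that $\max_iN(a^{(i)})\le CL$ w.h.p. Then
\begin{equation}\label{eq:negl}
\max_i|w_i^Ta^{(i)}|=o_P(\sqrt{\log n}).
\end{equation}
Indeed, fix $\delta>0$. When $|a^{(i)}|_2\le\delta$ and $N(a^{(i)})\le CL$, \eqref{eq:mgf2} with $\lambda=\sqrt{\log n}/\delta$ gives $|w_i^Ta^{(i)}|\le C\delta\sqrt{\log n}$ with conditional probability $1-O(n^{-10})$.

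Write $[a]$ for the vector $a$ with its coordinates clipped to $[-L,L]$. Since $\psi(x)\ge x^4/24$, we have $|a-[a]|_2\le CN(a)^2/L$.

\emph{Upper bound.} By \eqref{eq:negl} we may replace $b^{(i)}$ by $[b^{(i)}]$. Given $H^{(i)}$, the sum $w_i^T[b^{(i)}]$ has terms bounded by $L/\sqrt d=o(1/\sqrt{\log n})$. By \eqref{eq:var} and Lemma~\ref{lem:lin}, its variance is $\tau^2+o_P(1)$ uniformly in $i$. Bernstein's inequality and a union bound give $\|y\|_\infty\le(\tau+o_P(1))\sqrt{2\log n}$.

\emph{Lower bound.} Let $J$ consist of $\lceil m/\log^4n\rceil$ fixed nodes from each of $S_k$ and $S_\ell$. The vector $(H-\zeta)(x-x^{(J)})$ is supported on $J$, with coordinates $z_i-h_i^Tx^{(J)}$. We have $|\bar h_i^Tx^{(J)}|\le C(1+1/\eta)$ by \eqref{eq:mean}, and $\ex|w_i^Tx^{(J)}|^2\le C/\eta^2$. With the expectation restricted to the event \eqref{eq:norm}, it follows that
\[
\ex\|r(\eta)-r^{(J)}(\eta)\|\le C\sqrt{|J|}\,(1+1/\eta).
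\]
Integrate this against $u$ over $[\eta_0,n^2]$. The range $\eta>n^2$ contributes $o(1)$ to $b$ and $b^{(J)}$, because $\|\re G\|$ and $\|\re G^{(J)}\|$ are at most $\|H\|/\eta^2$. So
\[
\|b-b^{(J)}\|=O_P\big(\sqrt{|J|}\log n\big)=o_P(\sqrt n).
\]
Clipping is a contraction, so \eqref{eq:negl} applies to $b^{(i)}-[b^{(J)}]$ for $i\in J$. Hence $y_i=w_i^T[b^{(J)}]+o_P(\sqrt{\log n})$ uniformly over $i\in J$.

Given $H^{(J)}$, these sums are independent, because $b^{(J)}$ vanishes on $J$. Their variances are $\tau^2+o_P(1)$ and their terms are $o(1/\sqrt{\log n})$. Fix $\gamma\in(0,1)$. By (F4), each sum exceeds $\gamma\tau\sqrt{2\log n}$ with conditional probability at least $n^{-\gamma^2-o(1)}$, and so does its negative. There are $n^{1-o(1)}$ trials in each of $S_k$ and $S_\ell$, so w.h.p.\ both events occur in both blocks. Letting $\gamma\uparrow1$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:two}(b)}\label{app:two}
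We compare an eigenvalue upper bound with a feasible point built from the edge of the spectrum, as Montanari and Sen \cite{MS} do for spiked Gaussian matrices. For $K=2$, the feasible matrices are $X=(E_n+Y)/2$ with
\[
Y\succeq0,\qquad Y\one=0,\qquad\diag(Y)=\one .
\]
Let $a_0=\one/\sqrt n$, $a_1=z/\sqrt n$ and $\Pi=I-a_0a_0^T$. We must show that $a_1^TYa_1=o_P(n)$ for every maximizer of $\ip{|H|,Y}$.

\emph{Removing the leading eigenvalue.} With $\alpha=nq/\sqrt d\sim\sqrt s$,
\[
M=\alpha a_0a_0^T+\tfrac12\alpha\varepsilon(a_0a_1^T+a_1a_0^T).
\]
Passing to subsequences, assume that $\alpha\varepsilon^2/4\to\theta\in[0,1/4]$. On $a_0^\perp$ define $W'=\Pi W\Pi=\Pi H\Pi$ and $T=W'-\theta a_1a_1^T$.

We have $a_0^THa_0=\alpha+O(1)$ and $h:=\Pi Ha_0=\frac12\alpha\varepsilon a_1+O(1)$ in norm. So $hh^T/(a_0^THa_0-\zeta)=\theta a_1a_1^T+o_P(1)$ for each fixed nonreal $\zeta$. By Schur's formula, $\Pi(H-\zeta)^{-1}\Pi=(T-\zeta)^{-1}+o_P(1)$ in operator norm on $a_0^\perp$. By density,
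\begin{equation}\label{eq:comp}
\Pi f(H)\Pi=f(T)+o_P(1)\qquad\text{for all }f\in C_0(\mathbb R).
\end{equation}
Both $H$ and $T$ are bounded below by $-CI$, so \eqref{eq:comp} also holds for $f(t)=|t|-t$. Therefore
\begin{equation}\label{eq:red}
\Pi|H|\Pi=|T|+\theta a_1a_1^T+o_P(1).
\end{equation}

\emph{Upper bound.} By \eqref{eq:iso}, $a_0^TW^pa_1=o_P(1)$ for every $p$, and so the spectral measure of $W'$ at $a_1$ tends to $\mu_0$. By the rank-one resolvent formula, that of $T$ tends to $\mu_{-\theta}$.

For $B\succ0$ and $t>0$, the inequality $B\succeq ta_1a_1^T$ is equivalent to $t\,a_1^TB^{-1}a_1\le1$. Fix $\delta\in(0,1)$. Since $\int(2+t)^{-1}\mu_0(dt)=1$ and $\theta<1$, this criterion gives $T\succeq-(2+\delta)I$ w.h.p. As $\delta$ is arbitrary and $T\preceq W'$, we get $\|T\|\le2+o_P(1)$. Next,
\[
a_1^T\big((2+\delta)I-|T|\big)^{-1}a_1\ \to\ \int\frac{\mu_{-\theta}(dt)}{2+\delta-|t|}
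\le\frac1{(1-\theta)^2}\int\frac{\mu_0(dt)}{2-|t|}\le\frac{16}9\Big(1+\frac2\pi\Big)<3 .
\]
Thus $|T|+\frac13a_1a_1^T\preceq(2+\delta)I$ w.h.p. By \eqref{eq:red}, every feasible $Y$ satisfies
\begin{equation}\label{eq:up}
\ip{|H|,Y}\le(2+\delta+o_P(1))\,n-\tfrac1{12}\,a_1^TYa_1 .
\end{equation}

\emph{A feasible point.} Take a continuous $f\ge0$ supported in $[2-\delta,3]$ with $\int f\,d\mu_0=1$, and let $Y_1=\Pi f(H)\Pi$. By Lemma~\ref{lem:local} and density, $f(H)_{ii}=1+o_P(1)$ uniformly in $i$. The same holds for $(Y_1)_{ii}$, as $\|\Pi e_i-e_i\|=n^{-1/2}$. By \eqref{eq:comp} and \eqref{eq:red},
\[
\ip{|H|,Y_1}\ge\ip{|T|,f(T)}-o_P(n)\ge(2-\delta-o_P(1))\,n .
\]
The numbers $1-(1-\delta)(Y_1)_{ii}$ are all $\delta+o_P(1)$. So w.h.p.\ they are the squared side lengths of a closed polygon. Let $Y_2$ be the Gram matrix of its sides. Then $(1-\delta)Y_1+Y_2$ is feasible, and $\ip{|H|,Y_2}\ge0$. The optimal value is therefore at least $(2-3\delta-o_P(1))n$.

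By \eqref{eq:up}, every maximizer has $a_1^TYa_1\le(48\delta+o_P(1))n$. Since $\delta$ is arbitrary, the proof is complete. \qed

\end{document}
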